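# A SHARP BOUND ON THE COVERAGE OF GAUSSIAN CONFIDENCE BANDS UNDER MODERATE BIAS

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: CONFIDENCE BANDS UNDER BIAS

**Abstract**

Consider simultaneous confidence bands centered at a linear estimate of a regression function, when the errors are normal with known variance. Sun and Loader showed that, for smooth estimates, a Lipschitz bias of size $\delta$ lowers the coverage by $O(\delta^2)$. We replace this estimate by a sharp inequality. Let $c$ be the critical value, and let $B$ bound a Lipschitz-type norm of the standardized bias, computed from pairs of points. If $B\le c/3$, the bias multiplies the noncoverage probability by no more than it does for a single $N(B,1)$ observation, provided the resulting bound is at most $1/2$. No smoothness of the estimate is needed, and the dimension is arbitrary. A weaker explicit bound holds for all $c$ and $B$. We also show that a band whose level without bias exceeds $1/2$ keeps that level when its width is multiplied by $e^{B^2/2}$. At levels of 95% and above, $(1+B^2)^{1/2}$ suffices. Among multipliers depending only on the level and $B$, these are optimal up to $O(B^4)$.

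*AMS subject classifications.* Primary 62G15; Secondary 60E15, 60G15, 62J05.
*Key words and phrases.* Bias; Ehrhard's Inequality; Linear Smoother; Simultaneous Coverage.

## 1 Introduction

Let $Y_i=f(x_i)+\sigma\epsilon_i$, $i=1,\ldots,n$, with independent $N(0,1)$ errors $\epsilon_i$. We estimate $f$ on a set $\mathcal X$ by $\hat f(x)=\langle l(x),Y\rangle$, where $l(x)\neq0$. Except in Corollary 1, $\sigma$ is known. The standardized error of the estimate is $Z(x)+m(x)$, where

$$T(x)=\frac{l(x)}{\|l(x)\|},\qquad Z(x)=\langle T(x),\epsilon\rangle,\qquad m(x)=\frac{E\hat f(x)-f(x)}{\sigma\|l(x)\|}.$$

The band $\hat f(x)\pm c\sigma\|l(x)\|$ therefore fails to cover $f$ with probability

$$q(c,m)=P\{|Z(x)+m(x)|>c\ \text{ for some }x\in\mathcal X\}.$$

We use the same notation when $c$ is replaced by a positive function $g(x)$. The value $q(c,0)$ can be approximated by the tube formula or by simulation, and $q(c,m)\ge q(c,0)$ by Anderson (1955). Our question is how much larger $q(c,m)$ can be.

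If $|m|\le\delta$, the triangle inequality gives $q(c,m)\le q(c-\delta,0)$. Corrections of this kind go back at least to Knafl, Sacks and Ylvisaker (1985). Anti-concentration inequalities, such as that of Chernozhukov, Chetverikov and Kato (2014), then bound the loss of coverage by a term linear in $\delta$. Theorem 1 of Sun and Loader (1994) improves this to $O(\delta^2)$ when $T$ traces a $C^3$ manifold and $m/\delta$ is uniformly Lipschitz. The constant is unspecified and depends on the manifold, and the bias correction they derive from the theorem is an approximation.

We measure the bias by

$$\|m\|_*^2=\sup_{x,y\in\mathcal X}\left\{\frac{(m(x)-m(y))^2}{\|T(x)-T(y)\|^2}+\frac{(m(x)+m(y))^2}{\|T(x)+T(y)\|^2}\right\},\tag{1.1}$$

with $0/0=0$ and $a/0=\infty$ for $a>0$. Taking $x=y$ shows that $|m|\le\|m\|_*$. In the setting of Sun and Loader, $\|m\|_*=O(\delta)$; see Section 3.

Two other lines of work give quadratic bounds. If $m(x)=\langle T(x),\mu\rangle$, the bias translates a symmetric convex set, and Pinelis (2022) gives exact bounds for such translations in terms of $\|\mu\|$. Bessel's inequality shows $\|m\|_*\le\|\mu\|$, and the gap can be large. For $N$ independent estimates with common bias $\delta$, the two norms are $\sqrt2\,\delta$ and at least $\sqrt N\delta$. For a misspecified parametric model, no such $\mu$ exists.

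The second line is closer to this paper. Lopes and Masini (2026) compare two centered Gaussian laws over rectangles through the relative errors in the variances of coordinates and of their pairwise sums and differences. Chernozhukov and Koike (2026, Proposition 5) sharpen the comparison to a universal constant times $(E\sup|Z|)^2$ times the largest relative error. Applying this to the covariances $\Sigma$ and $\Sigma+mm^T$, and using Anderson's inequality, one obtains

$$q(c,m)-q(c,0)\le C\,(E\sup|Z|)^2\,\|m\|_*^2.\tag{1.2}$$

So the quadratic rate is already available without smoothness. However, (1.2) is an absolute error bound with an unspecified constant, and it does not supply a critical value.

Write $\varphi$ and $\bar\Phi=1-\Phi$ for the normal density and tail, and let

$$p(c,B)=\bar\Phi(c-B)+\bar\Phi(c+B)$$

be the noncoverage probability of a single interval with standardized bias $B$. Our main result is

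$$\frac{q(c,m)}{q(c,0)}\le\frac{p(c,B)}{p(c,0)}\qquad\text{if }\ \|m\|_*\le B\le \frac c3\ \text{ and }\ q(c,0)\frac{p(c,B)}{p(c,0)}\le\frac12.\tag{1.3}$$

This controls the relative error, has no remainder term, and is an equality for a single point with bias $B$.

Section 2 contains the geometric estimates. In Section 3 we prove (1.3) and a companion bound valid for all $c$ and $B$, and we treat estimated variances and Hölder continuous bias. Section 4 shows how much a band should be widened to regain its level, when that level exceeds $1/2$. Section 5 gives numerical values and examples that mark the limits of the results.

## 2 Derivatives of the Coverage Probability

It will be enough to treat finitely many linearly independent vectors $T(x)$. Choose a countable subset of $\mathcal X$ whose triples $(T(x),m(x),g(x))$ are dense among all such triples. Since noncoverage is defined by a strict inequality, $q(g,m)$ is the increasing limit of its values on finite subsets. The hypotheses of our theorems pass to subsets. On a finite set $\{\xi_1,\ldots,\xi_N\}$, replace $T(\xi_i)$ and $m(\xi_i)$ by

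$$\big((1-\eta)^{1/2}T(\xi_i),\ \eta^{1/2}e_i\big)\in\mathcal R^{n+N}\qquad\text{and}\qquad(1-\eta)^{1/2}m(\xi_i).\tag{2.1}$$

The new vectors are linearly independent unit vectors, and neither $\sup|m|$ nor $\|m\|_*$ increases. The noncoverage probabilities converge as $\eta\to0$, because each $Z(\xi_i)$ has a density. Hypotheses on $q$ will be made strict before (2.1) is applied.

Accordingly, let $T_1,\ldots,T_N$ be linearly independent unit vectors in $\mathcal R^N$. Indices run over $\pm1,\ldots,\pm N$, with $T_{-i}=-T_i$, $m_{-i}=-m_i$ and $g_{-i}=g_i$. Put $Z_i=\langle T_i,\epsilon\rangle$ and $\rho_{ij}=\langle T_i,T_j\rangle$. For thresholds $h=(h_i)$ with $h_i+h_{-i}>0$, let

$$K(h)=\{y:\langle T_i,y\rangle\le h_i\ \text{ for all } i\},\qquad U(h)=P\{\epsilon\notin K(h)\}.$$

Then $U$ is smooth, and $q(g,tm)=U(g-tm)$ is an even function of $t$.

Let $A_i$ be $\varphi(h_i)$ times the probability, given $Z_i=h_i$, that the other constraints hold. For $j\ne\pm i$, let $R_{ij}$ be the density of $(Z_i,Z_j)$ at $(h_i,h_j)$ times the corresponding conditional probability. Sums over $\{i,j\}$ are over unordered pairs with $j\neq\pm i$. Define

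$$D=\sum_{\{i,j\}}(1-\rho_{ij}^2)R_{ij},\qquad Q(v)=\sum_{i}\sum_j v_iv_j\frac{\partial^2U}{\partial h_i\partial h_j},\qquad M_j(z)=\int_0^\infty s^je^{-zs-s^2/2}\,ds.$$

Note that $M_0=\bar\Phi/\varphi$ and $M_j'=-M_{j+1}$.

The derivative formulae below are classical in type; see Plackett (1954) and Slepian (1962). The first term in (2.3) comes from the argument of Nazarov (2003). Normal cones of faces of codimension two are used by Gao and Zhang (2026), and exterior neighborhoods of faces also underlie the comparisons leading to (1.2).

**Lemma 1** *We have $\partial U/\partial h_i=-A_i$ and*

$$Q(v)=\sum_ih_iA_iv_i^2+\sum_{\{i,j\}}R_{ij}\{\rho_{ij}(v_i^2+v_j^2)-2v_iv_j\}.\tag{2.2}$$

*If $h_i\le H$ for all $i$, then*

$$\sum_iA_iM_0(h_i)+M_1(H)\,D\le U(h).\tag{2.3}$$

Proof: Conditioning on $Z_i$ gives

$$-\frac{\partial U}{\partial h_i}=A_i=\varphi(h_i)\,P\{Z_j-\rho_{ij}Z_i\le h_j-\rho_{ij}h_i,\ j\ne\pm i\}.$$

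Hence $\partial A_i/\partial h_{-i}=0$, $\partial A_i/\partial h_j=R_{ij}$ for $j\neq \pm i$, and $\partial A_i/\partial h_i=-h_iA_i-\sum_{j\ne\pm i}\rho_{ij}R_{ij}$. This proves (2.2).

Let $F_i$ be the set of points of $K(h)$ at which only constraint $i$ is active, and $F_{ij}$ the set at which exactly $i$ and $j$ are active. Consider the sets

$$\{y+aT_i:\ y\in F_i,\ a>0\},\qquad\{y+aT_i+bT_j:\ y\in F_{ij},\ a,b>0\}.$$

They lie outside $K(h)$. They are disjoint, since in each case $y$ is the nearest point of $K(h)$. The first has probability $A_iM_0(h_i)$. For the second, the normal density integrates over $F_{ij}$ to $(1-\rho_{ij}^2)^{1/2}R_{ij}$, and the Jacobian in $(a,b)$ is $(1-\rho_{ij}^2)^{1/2}$. Its probability is therefore

$$(1-\rho_{ij}^2)R_{ij}\int_0^\infty\!\!\int_0^\infty\exp\{-ah_i-bh_j-\tfrac12\|aT_i+bT_j\|^2\}\,da\,db.$$

The exponent is at least $-H(a+b)-(a+b)^2/2$, so the double integral is at least $M_1(H)$. Summing gives (2.3). □

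One consequence will be useful. If $h$ and $h'$ have positive entries and $C\ge1$, then

$$\bar\Phi(h_i')\le C\,\bar\Phi(h_i)\ \text{ for all }i\quad\Longrightarrow\quad U(h')\le C\,U(h).\tag{2.4}$$

Indeed, join $h$ to $h'$ in unit time by a path on which each $\log\bar\Phi(h_i)$ is linear. By Lemma 1, the derivative of $U$ along the path is at most $\sum_iA_iM_0(h_i)\log C\le U\log C$.

We also need the inequality of Ehrhard (1983). For convex bodies $K,K'$ and $0\le s\le1$,

$$\Phi^{-1}P\{\epsilon\in sK+(1-s)K'\}\ge s\,\Phi^{-1}P\{\epsilon\in K\}+(1-s)\,\Phi^{-1}P\{\epsilon\in K'\}.$$

Since $K(sh+(1-s)h')\supseteq sK(h)+(1-s)K(h')$, the function $G=\Phi^{-1}(1-U)$ is concave in $h$. Thus

$$\nabla^2U=\varphi(G)\{G\,\nabla G\,\nabla G^T-\nabla^2G\}$$

is nonnegative definite wherever $U\le1/2$. Fogarty (2026) makes a related use of Ehrhard's inequality above the median to compare covariances.

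**Lemma 2** *Suppose $\|m\|_*\le1$. Then*

$$Q(m)\le\sum_ih_iA_im_i^2+D.\tag{2.5}$$

*If also $U(h)\le1/2$, then*

$$Q(m)\le\sum_ih_iA_i.\tag{2.6}$$

Proof: For $j\neq\pm i$, the assumption says

$$m_i^2+m_j^2-2\rho_{ij}m_im_j\le1-\rho_{ij}^2.\tag{2.7}$$

The coefficient of $R_{ij}$ in $Q(m)$ is the left side of (2.7) minus $(1-\rho_{ij})(m_i+m_j)^2$. This gives (2.5).

Now let $w_i=(1-m_i^2)^{1/2}$. Inequality (2.7) is equivalent to $(\rho_{ij}-m_im_j)^2\le w_i^2w_j^2$, so

$$Q(m)+Q(w)=\sum_ih_iA_i+2\sum_{\{i,j\}}R_{ij}(\rho_{ij}-m_im_j-w_iw_j)\le\sum_ih_iA_i.$$

When $U\le1/2$ we have $Q(w)\ge0$, and (2.6) follows. □

## 3 Coverage Under Bias

The case of one point indicates the method.

**Example:** Let $\mathcal X$ be a single point with bias $t$, and write $v(t)=p(c,t)$. Then

$$v=\sum_{s=\pm1}\varphi(c-ts)M_0(c-ts),\qquad v'=\sum_{s=\pm1}s\,\varphi(c-ts),\qquad v''=\sum_{s=\pm1}(c-ts)\varphi(c-ts).$$

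For fixed $t$, let $\ell(s)$ be the affine function that agrees with $M_0(c-ts)$ at $s=\pm1$. Define $k=k(t)$ and $\beta=\beta(t)$ by

$$k=c/\ell(0),\qquad c-ts=k\ell(s)-\beta s\quad\text{for all }s.\tag{3.1}$$

Substitution gives $v''+\beta v'=kv$. For a general $\mathcal X$ we will obtain the same relation as an inequality, and then apply the following form of Sturm comparison.

**Lemma 3** *Let $\beta$ and $k$ be continuous on $[0,t_0]$. Suppose $u''+\beta u'\le ku$, $v''+\beta v'=kv$, $v>0$ and $u'(0)=v'(0)=0$. Then $u/v$ is nonincreasing on $[0,t_0]$.*

Proof: The function $W=u'v-uv'$ satisfies $W'+\beta W\le0$ and $W(0)=0$. Hence $W\le0$. □

**Theorem 1** *Let $T:\mathcal X\to S^{n-1}$ be any map, let $c>0$, and suppose $\|m\|_*\le B$. Put $J=q(c,0)/p(c,0)$, and assume $Jp(c,B)\le1/2$. Then $B<c$, and the following hold.*

*(a) If $B\le c/3$, then*

$$q(c,m)\le J\,p(c,B).\tag{3.2}$$

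*Equality holds when $\mathcal X$ is a single point and $|m|=B$.*

*(b) If $B>c/3$, then (3.2) holds with its right side multiplied by $1+e^{-2c\tau}$, where $\tau=\min(c/3,\,c-B)$.*

Proof: The function $p(c,\cdot)$ is strictly increasing on $[0,\infty)$, $p(c,c)>1/2$ and $J\ge1$. Hence $B<c$. The case of equality is immediate.

We may take $B>0$ and $\mathcal X$ finite. Replacing $(m,B)$ by $(\vartheta m,\vartheta B)$ and letting $\vartheta\uparrow1$, we may assume $Jp(c,B)<1/2$. Then (2.1) puts us in the setting of Section 2. Rescale $m$ so that $\|m\|_*\le1$ and the bias is $Bm$. Let

$$h_i=c-tm_i,\qquad u(t)=U(h).$$

Then $u'=\sum_iA_im_i$, $u''=Q(m)$ and $u'(0)=0$.

Fix $0\le t\le c/3$ with $u(t)\le1/2$. For $z>0$,

$$z^{j+1}M_j(z)=\int_0^\infty s^je^{-s-s^2/(2z^2)}\,ds\quad\text{is increasing in }z.\tag{3.3}$$

Differentiating gives $zM_{j+1}(z)\le(j+1)M_j(z)$. The condition $t\le c/3$ is equivalent to $t(c+t)\le(c-t)^2$. Therefore

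$$\frac{t^2}2M_2(c-t)\le\frac{t^2(c+t)^3}{2(c-t)^3}M_2(c+t)\le\frac{t^2(c+t)^2}{(c-t)^3}M_1(c+t)\le(c-t)M_1(c+t).$$

On $[-1,1]$, the second derivative of $s\mapsto M_0(c-ts)$ is at most $t^2M_2(c-t)$. The error formula for linear interpolation, together with $h_i\ge c-t$, now gives

$$\ell(m_i)\le M_0(h_i)+M_1(c+t)\,h_i(1-m_i^2).\tag{3.4}$$

Set $\theta=kM_1(c+t)$. By convexity $\ell(0)\ge M_0(c)$, so

$$0<\theta\le cM_1(c)/M_0(c)\le1.$$

Add $\theta$ times (2.5) to $1-\theta$ times (2.6). Then use (3.1) and (3.4), and finally (2.3) with $H=c+t$:

$$\begin{aligned}
u''&\le\sum_iA_i\{h_i-\theta h_i(1-m_i^2)\}+\theta D\\
&\le\sum_iA_i\{kM_0(h_i)-\beta m_i\}+kM_1(c+t)D\\
&\le ku-\beta u'.
\end{aligned}$$

We have $u(0)<1/2$. If $u$ first reached $1/2$ at some $t_0\le\min(B,c/3)$, Lemma 3 would give $u(t_0)\le Jp(c,t_0)<1/2$, a contradiction. The differential inequality therefore holds on the whole interval, and

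$$u(t)\le Jp(c,t),\qquad0\le t\le\min(B,c/3).\tag{3.5}$$

This proves (a).

For (b), we claim that $\bar\Phi(c-Bs)/\bar\Phi(c-\tau s)$ is maximized over $[-1,1]$ at $s=1$. The ratio is at most 1 for $s\le0$ and equals 1 at $s=0$. For $0\le s\le1$, its logarithmic derivative is

$$\frac{B(c-Bs)}{(c-Bs)M_0(c-Bs)}-\frac{\tau(c-\tau s)}{(c-\tau s)M_0(c-\tau s)}.$$

The first numerator is at least the second, because $\tau<B$ and $B+\tau\le c$. The first denominator is at most the second, by (3.3). The claim follows. Now (2.4) and (3.5) give

$$u(B)\le u(\tau)\frac{\bar\Phi(c-B)}{\bar\Phi(c-\tau)}\le J\,\bar\Phi(c-B)\left\{1+\frac{\bar\Phi(c+\tau)}{\bar\Phi(c-\tau)}\right\}.$$

Since $M_0$ decreases, the last ratio is at most $\varphi(c+\tau)/\varphi(c-\tau)=e^{-2c\tau}$. □

One may read $J$ as the effective number of comparisons made by the band. Part (a) says that, under its hypotheses, bias does not increase this number. For fixed $c$ with $q(c,0)<1/2$, it gives

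$$q(c,m)-q(c,0)\le q(c,0)\left\{\frac{c\,\varphi(c)}{2\bar\Phi(c)}B^2+O(B^4)\right\}$$

as $B\to0$, uniformly in $T$.

The theorem combines directly with the tube formula. If $T$ traces a smooth curve of length $\kappa_0$, Naiman (1986) gives $q(c,0)\le\kappa_0\pi^{-1}e^{-c^2/2}+2\bar\Phi(c)$. So for $\alpha\le1/2$, any $c\ge3B$ satisfying

$$\left\{1+\frac{\kappa_0e^{-c^2/2}}{2\pi\bar\Phi(c)}\right\}\{\bar\Phi(c-B)+\bar\Phi(c+B)\}\le\alpha$$

has coverage at least $1-\alpha$ over all $f$ with $\|m\|_*\le B$.

At the cost of exactness, the restrictions in Theorem 1 can be removed.

**Theorem 2** *Let $T:\mathcal X\to S^{n-1}$ be any map and let $c>0$. Suppose $|m|\le\delta$ and $\|m\|_*\le B$, where $0<\delta\le B$. With $\kappa=\{(c+\delta)^2+3\}^{1/2}$,*

$$\frac{q(c,m)}{q(c,0)}\le\frac{B^2e^{\kappa\delta}+\delta^2e^{-\kappa B^2/\delta}}{B^2+\delta^2}\le\cosh(\kappa B).\tag{3.6}$$

Proof: Integration by parts gives

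$$M_1=1-zM_0,\qquad M_2=M_0-zM_1,\qquad M_3=2M_1-zM_2=(z^2+3)M_1-1.$$

Since $M_3>0$, we have $M_1(c+\delta)\ge\kappa^{-2}$. The Cauchy–Schwarz inequality $M_0M_2\ge M_1^2$ reduces to $M_0^2\ge M_1$, so $M_0(c+\delta)\ge\kappa^{-1}$.

In the setting of Section 2, let $u(t)=U(c-tm)$ for $0\le t\le1$, and let $S=\sum_iA_i$. Then $u'\le\delta S$, and (2.3) gives $S/\kappa+D/\kappa^2\le u$. Applying (2.5) to $m/B$ and using $h_i\le\kappa$,

$$u''\le\kappa\delta^2S+B^2D\le\kappa^2B^2u-\kappa(B^2-\delta^2)S\le ab\,u-(b-a)u',$$

where $a=\kappa\delta$ and $b=\kappa B^2/\delta$. The corresponding equation has the solution $v=(be^{at}+ae^{-bt})/(a+b)$, with $v(0)=1$ and $v'(0)=0$. Lemma 3 gives the first inequality. Since $v'\ge0$ and $b\ge a$, we also have $v''\le\kappa^2B^2v$. A second use of Lemma 3 gives $v(1)\le\cosh(\kappa B)$. □

Theorem 2 contains the theorem of Sun and Loader, under their standing assumptions on $T$. Let $\mathcal X$ be a compact rectangle in $\mathcal R^d$, and let $T$ be a $C^1$ embedding with $T(x)\ne-T(y)$ for all $x,y$. By compactness there are $a_1,a_2>0$ with $\|T(x)-T(y)\|\ge a_1\|x-y\|$ and $\|T(x)+T(y)\|\ge a_2$. If $|m|\le\delta$ and $m$ has Lipschitz constant $\delta_1=O(\delta)$, then

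$$\|m\|_*^2\le\delta_1^2/a_1^2+4\delta^2/a_2^2=O(\delta^2).$$

Because (3.6) holds for every $c$, it can be averaged over a variance estimate.

**Corollary 1** *Suppose $\|m\|_*\le B$, and $s=\hat\sigma/\sigma$ is positive and independent of $Z$. The noncoverage probability of $\hat f(x)\pm c\hat\sigma\|l(x)\|$ satisfies*

$$Eq(cs,m)\le Eq(cs,0)\cdot E\cosh\big(B\{(cs+B)^2+3\}^{1/2}\big).$$

Proof: Apply Theorem 2 with $\delta=B$, conditionally on $s$. The factor $q(cs,0)$ decreases in $s$ and the hyperbolic cosine increases. So the expectation of their product is at most the product of their expectations. □

When $\nu s^2\sim\chi^2_\nu$, the last factor is $1+O(B^2)$ for fixed $c$ and $\nu$. We can also find the rate when the bias is rougher than Lipschitz.

**Corollary 2** *Fix $c>0$ and $0<\lambda\le1$. Suppose*

$$|m(x)\pm m(y)|\le\delta\,\|T(x)\pm T(y)\|^\lambda$$

*for all $x,y$ and both choices of sign. Then, as $\delta\to0$,*

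$$q(c,m)/q(c,0)\le1+O(\delta^{2/(2-\lambda)}),$$

*uniformly in $T$ and $m$. The exponent cannot be increased.*

Proof: Regard $m$ as an odd function on $\mathcal S=\{\pm T(x):x\in\mathcal X\}$. Put $L=\delta^{1/(2-\lambda)}$, and for $y\in\mathcal S$ let

$$m_L(y)=\inf_{y'\in\mathcal S}\{m(y')+L\|y-y'\|\},\qquad\tilde m(y)=\tfrac12\{m_L(y)-m_L(-y)\}.$$

Since $\delta r^\lambda\le L^2+Lr$ for $r\geq0$, we have $0\le m-m_L\le L^2$, and so $|m-\tilde m|\le L^2$. The function $\tilde m$ is odd and $L$-Lipschitz. Thus $|\tilde m|\le L$ and $\|\tilde m\|_*\le\sqrt2L$. For $L^2<c$, Theorem 2 and (2.4) give

$$q(c,m)\le q(c-L^2,\tilde m)\le q(c,0)\,\frac{\bar\Phi(c-L^2)}{\bar\Phi(c)}\cosh\big(\sqrt2L\{(c+L)^2+3\}^{1/2}\big).$$

The right side is $q(c,0)\{1+O(L^2)\}$.

For sharpness, let $T(x)=(\cos x,\sin x)$ on $[0,\pi)$, so that $q(c,0)=e^{-c^2/2}$. Take $m(x)=a\cos jx$, with $j$ odd and $a=\delta j^{-\lambda}/2$. The hypothesis holds, since on the full circle $|m(x)-m(y)|\le a\min\{2,\,j\|T(x)-T(y)\|\}$. Every direction is within $\pi/j$ of a maximum of $m$, so

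$$\sup|Z+m|\ge\|\epsilon\|\cos(\pi/j)+a.$$

Let $j\sim j_0/L$ for a constant $j_0$. Using $P(\|\epsilon\|>r)=e^{-r^2/2}$,

$$\log\frac{q(c,m)}{q(c,0)}\ge\frac c2\,(j_0^{-\lambda}-c\pi^2j_0^{-2})L^2+o(L^2).$$

The coefficient is positive when $j_0$ is large. □

## 4 Widening the Bands

For a single interval, bounded bias is handled exactly by using a quantile of $|N(B,1)|$; see Donoho (1994) and Armstrong and Kolesár (2018). If the critical value without bias is $\gamma$, the interval is widened by the factor $\Lambda_\gamma(B)$ defined by

$$p(\gamma\Lambda_\gamma(B),B)=p(\gamma,0).$$

Differentiating,

$$\Lambda_\gamma'(t)=\gamma^{-1}\tanh\{\gamma t\Lambda_\gamma(t)\},\qquad\Lambda_\gamma(0)=1.\tag{4.1}$$

In particular, $\Lambda_\gamma$ is increasing and convex on $[0,\infty)$, and $\Lambda_\gamma(B)=1+B^2/2+O(B^4)$.

We show that the same family of factors works for simultaneous bands. The band may have any shape, and $B$ is unrestricted. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

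**Theorem 3** *Let $T:\mathcal X\to S^{n-1}$ be any map. Let $g$ be a positive function with $q(g,0)\le\alpha<1/2$, and put $c=\inf g$, so that $c\ge z_{\alpha/2}$. If $\|m\|_*\le B$ and $0<\gamma\le(cz_\alpha)^{1/2}$, then*

$$q(\Lambda_\gamma(B)\,g,\ m)\le\alpha.$$

Proof: Take $B>0$ and $\mathcal X$ finite. Enlarging $g$ by a factor arbitrarily close to 1, we may assume $q(g,0)<\alpha$. Apply (2.1), and rescale $m$ so that $\|m\|_*\le1$ and the bias is $Bm$. Write $\Lambda=\Lambda_\gamma$ and

$$u(r,t)=U(rg-tm),\qquad v(r,t)=p(\gamma r,t),\qquad\psi(t)=u(\Lambda(t),t).$$

Since $\psi(0)<\alpha$, it suffices to prove that $\psi'(t_1)\le0$ at every $t_1>0$ with $\psi(t_1)\le\alpha$. Fix such a $t_1$, and let

$$r_1=\Lambda(t_1),\qquad\Omega=[r_1,\infty)\times[-t_1,t_1].$$

We compare $u$ and $v$ on $\Omega$ by a minimum principle.

*The interior.* The function $G=\Phi^{-1}(1-u)$ increases in $r$, and is even and concave in $t$. Hence $u\le\alpha<1/2$ on $\Omega$. With $h=rg-tm$, we have $u_{tt}=Q(m)$ and $\sum_ih_iA_i=-ru_r-tu_t$. So (2.6) gives

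$$\mathcal Lu\le0\ \text{ on }\Omega,\qquad\text{where }\ \mathcal L=\partial_t^2+t\,\partial_t+r\,\partial_r.$$

Direct calculation gives $\mathcal Lv=0$.

*The sides.* The union bound $u\le2N\bar\Phi(rc-|t|)$ shows that $\liminf_{r\to\infty}G/r\ge c$. By concavity, $G_r$ is nonincreasing in $r$ and $G_r\ge c$. Also $G(r_1,t_1)\ge z_\alpha>0$ and $-u_r=\varphi(G)G_r$. Since $\gamma^2\le cz_\alpha\le c^2$, for $s\ge0$ we obtain

$$\frac{u_r(r_1+s,t_1)}{u_r(r_1,t_1)}\le e^{-cz_\alpha s-c^2s^2/2}\le e^{-\gamma^2s-\gamma^2s^2/2}.\tag{4.2}$$

On the other hand, $-v_r=2\gamma\varphi(\gamma r)e^{-t^2/2}\cosh(\gamma rt)$. Convexity of $\log\cosh$ and (4.1) give

$$\frac{v_r(r_1+s,t_1)}{v_r(r_1,t_1)}\ge\exp\big[-\gamma^2s\{\Lambda(t_1)-t_1\Lambda'(t_1)\}-\gamma^2s^2/2\big]\ge e^{-\gamma^2s-\gamma^2s^2/2}.\tag{4.3}$$

The last step uses the convexity of $\Lambda$ and $\Lambda(0)=1$.

Let $b=u_r(r_1,t_1)/v_r(r_1,t_1)>0$, and set

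$$W=u-u(r_1,t_1)-b\{v-v(r_1,t_1)\}.$$

Both $W$ and $W_r$ vanish at $(r_1,t_1)$. Since $u_r$ and $v_r$ are negative, (4.2) and (4.3) give $W_r(r,t_1)\ge0$ for $r\ge r_1$. By evenness, $W\ge0$ on both sides $t=\pm t_1$ of $\Omega$. As $r\to\infty$, $W$ converges uniformly in $t$ to a constant, which must then be nonnegative.

*The minimum principle.* Suppose $W$ is negative somewhere in $\Omega$. For small $\eta>0$, the function $\tilde W=W+\eta/r$ then attains a negative minimum over $\Omega$, at a point with $|t|<t_1$. At that point $\tilde W_t=0$, $\tilde W_{tt}\ge0$ and $\tilde W_r\ge0$; this includes the case $r=r_1$. Hence $\mathcal L\tilde W\ge0$ there. This contradicts $\mathcal L\tilde W=\mathcal Lu-\eta/r<0$.

Thus $W\ge0$ on $\Omega$, and so $W_t(r_1,t_1)\le0$. Since $v$ is constant along the curve $r=\Lambda(t)$,

$$\psi'(t_1)=W_r(r_1,t_1)\Lambda'(t_1)+W_t(r_1,t_1)\le0.\qquad\square$$

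**Corollary 3** *Suppose $q(g,0)\le\alpha<1/2$ and $\|m\|_*\le B$. Then $q(\Lambda g,m)\le\alpha$ for each of the following multipliers:*

1. *$\Lambda=e^{B^2/2}$;*
2. *$\Lambda=(1+B^2)^{1/2}$, provided $\alpha\le0.05$;*
3. *the single interval factor $\Lambda=\Lambda_{z_{\alpha/2}}(B)$, provided $\inf g\ge z_{\alpha/2}^2/z_\alpha$.*

*The smallest multiplier $\Lambda^*(\alpha,B)$ that is valid for all such $T$, $g$ and $m$ satisfies*

$$\Lambda_{z_{\alpha/2}}(B)\le\Lambda^*(\alpha,B)\le\Lambda_{(z_\alpha z_{\alpha/2})^{1/2}}(B).\tag{4.4}$$

*In particular, $\Lambda^*(\alpha,B)=1+B^2/2+O(B^4)$ for fixed $\alpha$.*

Proof: By (4.1), $\Lambda_\gamma'\le t\Lambda_\gamma$. This gives the first multiplier.

If $\alpha\le0.05$, then $z_\alpha z_{\alpha/2}>3.2$, so we may take $\gamma=\sqrt3$. The partial fraction expansion of $\coth$ gives

$$\frac1{z^2}-\frac1{\sinh^2z}=\frac d{dz}\sum_{j\ge1}\frac{2z}{z^2+j^2\pi^2}\le\frac13.$$

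Equivalently, $\tanh z\le z(1+2z^2/3)^{-1/2}$ for $z\ge0$. With $y(t)=(1+t^2)^{1/2}$, it follows that

$$\frac{\tanh(\sqrt3\,ty)}{\sqrt3}\le\frac{ty}{(1+2t^2y^2)^{1/2}}\le\frac ty=y'.$$

So $y$ is a supersolution of (4.1), and $\Lambda_{\sqrt3}\le y$.

The third multiplier and the upper bound in (4.4) are cases of Theorem 3. A single point with $g=z_{\alpha/2}$ and $m=B$ gives the lower bound. □

For one point, the second multiplier replaces the standard error by the root mean squared error. Kaplan and Liu (2025) show that this preserves the coverage of a single interval at levels above 91.7%.

## 5 Numerical Values and Examples

Suppose a band has $c=3$ and covers with probability 0.95 in the absence of bias. Whatever the design and the smoother, Theorem 1 guarantees coverage of at least 0.944 when $B=0.15$, and at least 0.880 when $B=0.5$.

Table 1 evaluates the two sides of (4.4) at $\alpha=0.05$. We have not determined $\Lambda^*$ exactly. By part 3 of Corollary 3, however, the lower bound is itself a valid multiplier for every 95% band with $c\ge2.34$.

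| $B$ | 0.5 | 1 | 2 |
|---|---|---|---|
| Lower bound | 1.11 | 1.35 | 1.86 |
| Upper bound | 1.12 | 1.37 | 1.93 |

Table 1: Bounds on the smallest universal multiplier for 95% bands, to two decimals.

These multipliers are most useful for small bias. They raise the critical value by about $cB^2/2$, whereas the triangle inequality raises it by $\delta=\sup|m|$. Both corrections are valid, so the smaller may be used.

The factor in (1.3) is the best one depending only on $c$ and $B$, and constant bias on short arcs approaches it within the class of smooth curves. It need not be attained for a given $T$, but large index sets can behave similarly. For $N\ge2$ independent estimates with $m\equiv B/\sqrt2$, we have $\|m\|_*=B$ and $q(c,m)=1-\{1-p(c,B/\sqrt2)\}^N$. Hence

$$\frac{q(c,m)}{q(c,0)}\ge\{1-q(c,m)\}\,\frac{p(c,B/\sqrt2)}{p(c,0)}.$$

Finally, some lower bound on the coverage is needed in Theorem 1 and Corollary 3. Take three unit vectors in the plane with sum zero, and let $m\equiv c/6$, so that $\|m\|_*=B=c/3$. The band covers when $\epsilon$ lies in a hexagon of area $(11/12)\,2\sqrt3c^2$. Without bias the area is $2\sqrt3c^2$. As $c\to0$, the loss of coverage is therefore of order $c^2$, while (3.2) would allow only $O(c^3)$. Nor can the multiplier $e^{B^2/2}=1+O(c^2)$ restore the missing twelfth of the area.
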